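# Crude Orthogonalization for Muon Is as Sequential as the Polar Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon uses a rough approximation of the polar factor of its momentum, on the premise that a rough approximation is quicker to obtain. We ask whether this holds for the number of sequential rounds when every parallel algorithm is allowed. For an $r\times r$ matrix, skipping orthogonalization loses a factor $\sqrt r$ in alignment. We prove that reducing this loss to $r^{1/2-c}$, for any fixed $c>0$, is equivalent under constant-round reductions to computing polynomially conditioned polar factors to inverse-polynomial accuracy. The reduction needs the crude routine to work only for one known spectrum with random singular vectors. The same equivalence holds for reaching constant nuclear-norm stationarity under operator-norm smoothness, even for least squares. These reductions are unconditional. Under a standard conjecture on graph connectivity, they show that the $O(\log r)$ rounds of Newton–Schulz are optimal among all orthogonalizers, and among all optimizers with a rank-free iteration bound.

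## 1 Introduction

Muon (Jordan et al., 2024) moves along an approximately orthogonalized momentum matrix, computed by $q$ Newton–Schulz steps. Kim and Oh (2026) bound the cost of this approximation by a factor $\chi_q$ in the convergence rate. When $\chi_q$ is constant, their deterministic term is free of the factor $\sqrt r$ in their bound for SGD with momentum.

Keeping $\chi_q$ constant requires $q$ to grow with the rank. Their estimate depends on an initial residual $\delta_0$, and Frobenius scaling forces $\delta_0\ge 1-1/r$ for a momentum matrix of rank $r$. This could be a weakness of one particular iteration. Muon needs only a well-aligned direction, which is much less than an accurate polar factor. A parallel machine can also sketch, normalize rows, apply entrywise nonlinearities, or run many candidate routines at once.

**Research questions.**

- Does a crude orthogonalization take fewer sequential rounds than an accurate one?
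- Can any constant-round routine remove a polynomial part of the $\sqrt r$ loss?
- Can an optimizer have a rank-free iteration bound and constant-round iterations, perhaps without orthogonalizing at all?

Our contributions are the following.

- **Crude orthogonalization yields accurate orthogonalization.** One parallel batch of calls to a routine with loss $r^{1/2-c}$, plus a constant number of rounds, computes an accurate polar factor (Theorem 1).
- **Changing the optimizer does not help.** The same conclusion follows from any method that reaches constant stationarity on an explicit least-squares problem with constant smoothness and constant initial gap (Theorem 2).
- **A sharp threshold.** These tasks are equivalent to each other, and to estimating the nuclear norm within a factor $r^{1/2-c}$ (Theorem 3). Newton–Schulz removes any subpolynomial factor of the loss in $o(\log r)$ rounds. Under the connectivity conjecture, no algorithm removes a polynomial factor in $o(\log r)$ rounds (Corollary 1).

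## 2 Related work

**Muon with inexact orthogonalization.** Kim and Oh (2026) and Shulgin et al. (2025) turn an orthogonalization error into a convergence bound. Li and Tsuchiya (2026) show that logarithmic Newton–Schulz depth suffices for nonsmooth objectives. Amsel et al. (2025) find optimal compositions of odd polynomials of a given degree, and Yang et al. (2026) adapt the iteration to the input. Deng et al. (2026) identify a regime in which row normalization, a constant-round operation, approximates orthogonalization.

**Lower bounds in spectral geometry.** Hübler et al. (2026) and Zhang and Lin (2026) bound the number of gradient queries. Tao et al. (2026) separate Muon from SGD with momentum. These bounds do not concern the computation between queries.

**Hardness of spectral problems.** Accurate inversion of well-conditioned matrices is complete for unitary quantum logspace (Fefferman and Lin, 2018). For the nuclear norm, there are time lower bounds at high accuracy (Musco et al., 2018) and lower bounds for linear sketches (Li et al., 2014; Yang, 2026). Closest in spirit, Bafna and Vyas (2021) show that crude solutions of linear systems cost as much sequential time as exact ones.

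**Borrowed tools.** Mizuta and Fujii (2023) implement Newton–Schulz recursively by products of unitaries. Our Lemma 1 is a real variant, built from block encodings (Gilyén et al., 2019) and oblivious amplitude amplification (Berry et al., 2015). Lemma 3 is classical inverse spectral theory (Ferguson, 1980). Chebyshev spectra with matching moments appear in Kong and Valiant (2017). Hybrid arguments over rank, and the hardness of rank for shallow circuits, are known over finite fields (Naor and Segev, 2009; Degwekar et al., 2016).

**Key distinctions.** To our knowledge, no earlier result limits the depth of general algorithms for polynomial-factor orthogonalization or nuclear-norm estimation. The new ingredient is a chain of spectra along which the nuclear norm grows by almost $\sqrt r$, such that a single computation can be planted in every link.

## 3 Preliminaries

### 3.1 Notations

The nuclear, operator, Frobenius and Schatten-$p$ norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The matrix $\operatorname{Polar}(X)$ replaces each nonzero singular value of $X$ by one. Matrices are square unless stated otherwise; rectangular ones can be padded with zeros.

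### 3.2 Problem setting

As in Kim and Oh (2026), $f$ is $L$-smooth if $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$. We put $D=f(W_0)-\inf f$.

**Definition 1 (Alignment loss).** For $\langle M,O\rangle>0$, let
$$\chi(M,O)=\frac{\|M\|_*\,\|O\|_{\rm op}}{\langle M,O\rangle}.$$
Otherwise let $\chi(M,O)=\infty$.

At a point with gradient $M$, smoothness guarantees a decrease of $\|M\|_*^2/(2L\chi^2)$ along $-O$. The polar factor has $\chi=1$, and $\chi(M,M)\le\sqrt r$. A contraction within $\varepsilon<1$ of $\operatorname{Polar}(M)$ has $\chi\le 1/(1-\varepsilon)$, which is the factor used by Kim and Oh.

**Definition 2 (Rounds).** Numbers are in fixed point with $O(\log r)$ bits. A round performs polynomially many operations in parallel. Each operation is either a sum of any number of available values or an arbitrary function of two of them. Constants and random tables that do not depend on the input are free.

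A matrix product takes two rounds. Frobenius norms, row normalizations, sketches and entrywise maps take $O(1)$ rounds. Up to a constant factor, the number of rounds is the depth of a nonuniform polynomial-size threshold circuit, since such circuits add many numbers in constant depth (Chandra et al., 1984).

**Definition 3 (Accurate polar problem).** In $\mathrm{POLAR}(n)$, the input is $A\in\mathbb R^{n\times n}$ with all nonzero singular values in $[1/n,1]$. The output must be within $1/n$ of $\operatorname{Polar}(A)$ in operator norm.

Zero padding extends this to any polynomial condition number and any inverse-polynomial accuracy.

### 3.3 Newton–Schulz orthogonalization

Let $p_\kappa$ be the Taylor polynomial of $\lambda^{-1/2}$ at $1$, of fixed degree $\kappa\ge1$. The iteration is $X_{j+1}=p_\kappa(X_jX_j^\top)X_j$ with $X_0=M/\|M\|_F$. The following elementary estimate is our benchmark.

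**Proposition 1 (Loss of Newton–Schulz).** With $K=p_\kappa(0)^q$,
$$\tfrac13\sqrt{r/K}\le\sup_{M\ne0}\chi(M,X_q)\le1+\sqrt{r/K}.$$

Thus $O(\log r)$ steps give constant loss, while a fixed number of steps leaves a loss of order $\sqrt r$.

## 4 Main Results

Fix $c\in(0,1/2)$. Implied constants may depend on $c$, and $n$ is sufficiently large. Section 4.3 constructs a size $r$ with $n\le r\le n^{O(1)}$ and a distribution $\mathcal D$ on $r\times r$ matrices. Up to a perturbation of Frobenius norm at most $r^{-9}$, a sample has Haar singular vectors and a fixed spectrum. At most $r^{c/20}$ of the singular values are large, and all the others are equal.

### 4.1 From crude to accurate orthogonalization

**Theorem 1 (Self-improvement).** Let $\Phi$ be any routine, possibly randomized, such that
$$\Pr_{M\sim\mathcal D}\big[\chi(M,\Phi(M))\le r^{1/2-c}\big]\ge 1/r.$$
Then $\mathrm{POLAR}(n)$ can be solved with one parallel batch of polynomially many calls to $\Phi$ and $O(1)$ further rounds. On every input, the failure probability is at most $2^{-r^2}$.

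**Discussion of Theorem 1.** The routine need not be polynomial, continuous or rotation-equivariant. It may know the spectrum in advance, and it may fail on most inputs. Even so, improving the trivial loss $r^{0.5}$ to $r^{0.49}$ contains all the sequential difficulty of the worst-case accurate problem.

### 4.2 From stationarity to accurate orthogonalization

With the constants $k$ and $\nu$ of Section 4.3, consider
$$f_M(W)=\frac12\Big(\frac{\langle M,W\rangle}{\nu}-1\Big)^2+\frac1{2k}\|M^\top W\|_F^2,\qquad W_0=0.$$

**Theorem 2 (Arbitrary optimizers).** For $M\sim\mathcal D$, the function $f_M$ is $5$-smooth and has $D\le1/2$. Suppose a routine is given $M$ and returns a polynomial-length list of matrices. Suppose that, with probability at least $1/r$, some $W$ in the list has $\|\nabla f_M(W)\|_*\le1/4$. Then the conclusion of Theorem 1 holds for this routine.

**Discussion of Theorem 2.** Values and gradients of $f_M$ take $O(1)$ rounds, so the list can be the iterates of any first-order method. By Markov's inequality, it is enough that the method attains $1/8$-stationarity in the averaged sense of Kim and Oh. The whole run is treated as one routine, so momentum, warm starts and learned update rules are covered.

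### 4.3 Proof sketch for Theorems 1 and 2

We first express one bit of the polar factor as the sign of a long product. The product is never computed; only its factors are written down.

**Lemma 1 (Newton–Schulz as a product).** There are an integer $w\ge n$ and an odd integer $d\ge3$, both $n^{O(1)}$, with the following property. For each position $(i,j)$ and each $\theta\in[-1,1]$, there are orthogonal $w\times w$ matrices $U_1(A),\dots,U_d(A)$ in which every entry depends on at most one entry of $A$. For each valid input $A$ with $|\operatorname{Polar}(A)_{ij}-\theta|\ge n^{-3}$,
$$\|U_1\cdots U_d-bI\|_{\rm op}\le2^{-n},\qquad b=\operatorname{sign}\big(\operatorname{Polar}(A)_{ij}-\theta\big).$$

Next we build a chain of spectra. Each link moves one eigenvalue from $0$ to $\pm s$ and changes only the constant term of the characteristic polynomial.

**Lemma 2 (Chain of spectra).** Let $d\ge3$ be odd and $\ell\ge2$. Put $s=1/(4d^2\sqrt\ell)$ and $s_j=(-1)^js$. There are monic polynomials $Q_0,\dots,Q_\ell$ of degree $d-1$ such that:

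1. each $Q_j$ has $d-1$ distinct real roots, with absolute values in $[1/(2d^2),1]$;
2. $\lambda Q_j(\lambda)-(\lambda-s_j)Q_{j+1}(\lambda)$ is a nonzero constant for every $j<\ell$.

The alternating signs cancel the first-order drift of the large roots. This allows $s$ to be of order $\ell^{-1/2}$ rather than $\ell^{-1}$, and it is the source of the sharp exponent.

A change of constant term can be realized by flipping one sign around a cycle.

**Lemma 3 (Periodic Jacobi matrices).** Let $P_+$ and $P_-$ be monic of degree $d\ge3$, each with $d$ distinct real roots, and differing by a nonzero constant. There are a real symmetric tridiagonal matrix $J$ and a real $\gamma$ such that $J\pm\gamma(e_1e_d^\top+e_de_1^\top)$ has characteristic polynomial $P_\pm$.

Take $w,d$ from Lemma 1 and set
$$k=wd,\qquad \ell=k^{2\lceil10/c\rceil},\qquad r=w(d-1+\ell),\qquad \nu=w\ell s.$$
Since $\ell\le r\le w^2\ell$ and $4d^2\le k^2$,
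$$k\le r^{c/20},\qquad \nu\ge\sqrt r/k^2,\qquad s\ge1/(k^2\sqrt r).\tag{1}$$

Let $\Sigma_j$ be the $r\times r$ diagonal matrix containing $w$ copies of the absolute value of each root of $Q_j$, then $wj$ copies of $s$, then zeros. Let $[\cdot]$ round entries down to multiples of the largest power of two not exceeding $r^{-20}$. Define $\mathcal D_j$ as the law of
$$[G\Sigma_jH+Z],$$
where $G,H$ are Haar orthogonal and the entries of $Z$ are uniform on $[0,r^{-10}]$, all independent. A sample is within $r^{-9}$ of $G\Sigma_jH$ in Frobenius norm. We set $\mathcal D=\mathcal D_\ell$.

**Lemma 4 (Any test suffices).** Suppose a test accepts $\mathcal D_j$ with probability $\pi_j$, where $\pi_\ell-\pi_0\ge1/r$. Then the conclusion of Theorem 1 holds with calls to this test.

To prove Lemma 4, we place $U_1,\dots,U_d$ on the edges of the cycle from Lemma 3. After random rotation, this gives a sample of $\mathcal D_j$ if $b=1$ and of $\mathcal D_{j+1}$ if $b=-1$, up to negligible error. The acceptance probabilities telescope over $j$ and reveal $b$.

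Both theorems then follow because a crude direction, or a stationary point, certifies in $O(1)$ rounds that $M$ did not come from $\mathcal D_0$. Appendices B–E give the details.

### 4.4 Equivalences and comparison with Newton–Schulz

**Theorem 3 (Equivalence).** Consider the following families of tasks.

1. For some fixed $c\in(0,1/2)$: given $M\ne0$, find $O$ with $\chi(M,O)\le r^{1/2-c}$.
2. For some fixed $c\in(0,1/2)$: given $M$, find $N$ with $\|M\|_*\le N\le r^{1/2-c}\|M\|_*$.
3. Given $M$, find $O$ with $\|O\|_{\rm op}\le1$ and $\langle M,O\rangle\ge\|M\|_*/2$.
4. Given an oracle for rounded gradients of a $5$-smooth $f$ with $W_0=0$ and $D\le1/2$, list points of which one has $\|\nabla f\|_*\le1/4$. A batch of queries counts as one round.
5. $\mathrm{POLAR}(r)$.

If one family can be solved in $O(1)$ rounds, then all can. The same holds for $o(\log r)$ rounds.

We state this for deterministic procedures. The proof shows that randomization does not help in tasks 1 and 4, even with success probability only $1/r$.

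An unconditional superconstant lower bound for these tasks would show $\mathsf P\not\subseteq\mathsf{TC}^0$. We therefore use a hypothesis for the final step.

**Assumption 1.** Undirected $s$–$t$ connectivity has no polynomial-size threshold circuits of depth $o(\log n)$.

This follows from the nonuniform one-cycle versus two-cycles conjecture with polynomial total memory; see Nanongkai and Scquizzato (2020, Conjecture 1).

**Corollary 1 (Optimality of Newton–Schulz).** No task in Theorem 3 can be solved in $O(1)$ rounds unless nonuniform $\mathsf{TC}^0$ equals $\mathsf{NC}^1$. Under Assumption 1, none can be solved in $o(\log r)$ rounds. In particular, no optimizer whose noiseless iteration bound depends only on $L,D,\epsilon$ then has $o(\log r)$ rounds per iteration.

**Table 1: Sequential rounds. The last column uses Assumption 1.**

| Goal | Using Newton–Schulz | Possible in $o(\log r)$ rounds? |
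|---|---|---|
| Loss $\sqrt r/S$, for given $S=r^{o(1)}$ | $O(1+\log S)$ | Yes |
| Loss $r^{1/2-c}$ | $O(\log r)$ | No |
| Loss $2$ | $O(\log r)$ | No |
| Constant stationarity (task 4) | $O(\log r)$ | No |
| Accurate polar factor | $O(\log r)$ | No |

## 5 Conclusion

Removing any polynomial part of the $\sqrt r$ loss is as sequential as computing an accurate polar factor. Under a standard conjecture, Newton–Schulz therefore has the best possible order of depth for the task Muon gives it.

The results are asymptotic, and the reductions have large polynomial overhead. They do not bound arithmetic work or prescribe a step count at practical widths. They also do not exclude amortizing the logarithmic depth over a long run, or shallow routines for momentum matrices with additional structure.

## Appendix A: Newton–Schulz bounds

Let $g(x)=xp_\kappa(x^2)$ and $a=p_\kappa(0)\in(1,\kappa+1)$. Then $g(1)=1$ and $g'(x)=a(1-x^2)^\kappa$ (Kim and Oh, 2026, proof of Proposition 1).

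Compare $g$ with $1-(1-x)^a$ on $[0,1]$. The logarithm of the ratio of their derivatives is
$$(\kappa+1-a)\log(1-x)+\kappa\log(1+x).$$
This is concave, vanishes at $0$, and has positive slope there. Hence the difference of the two functions first increases and then decreases. It vanishes at both endpoints, so it is nonnegative. Also $g(x)\le\min\{1,ax\}$. Iterating, the map $h=g^{\circ q}$ satisfies
$$1-e^{-Kx}\le1-(1-x)^K\le h(x)\le\min\{1,Kx\},\qquad K=a^q.\tag{2}$$

**Proof of Proposition 1.** Let $x_i$ be the singular values of $X_0$, and put $S=\sum x_i$. By (2), $h(x)\ge\max\{x,\,Kx/(1+Kx)\}$. Cauchy–Schwarz gives
$$\langle X_0,X_q\rangle=\sum_i x_ih(x_i)\ge\max\Big\{1,\frac{KS^2}{r+KS}\Big\}.$$
Therefore $\chi\le\min\{S,\,1+r/(KS)\}\le1+\sqrt{r/K}$.

For the lower bound, let $r-1$ singular values equal $(2Kr)^{-1/2}$. The remaining one is at least $1/\sqrt2$. Then $S\ge\sqrt{r/(2K)}$, $\|X_q\|_{\rm op}\ge1/\sqrt2$ and $\langle X_0,X_q\rangle\le3/2$. ∎

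One step is Lipschitz on the operator-norm ball of radius two, with a constant depending only on $\kappa$. So $O(\log r)$ steps amplify rounding errors by $r^{O(1)}$, and $O(\log r)$ bits suffice.

## Appendix B: Proof of Lemma 1

Call a sequence of orthogonal matrices of equal size a *word* if each entry depends on at most one entry of $A$. The matrix size is its width, and the product is its value. Words can be concatenated, transposed, enlarged by an identity block, and multiplied by constant orthogonal matrices. A word *encodes* $X$ if $X$ is the top-left block of its value.

**Encoding the input.** On $\mathbb R^n\otimes\mathbb R^n\otimes\mathbb R^2$, let $R$ rotate the plane $e_i\otimes e_j\otimes\mathbb R^2$ by $\arccos A_{ij}$. With $u=\mathbf 1/\sqrt n$,
$$(e_i\otimes u\otimes e_1)^\top R\,(u\otimes e_j\otimes e_1)=A_{ij}/n.$$
Both families of vectors are orthonormal. Multiplying $R$ on each side by a constant orthogonal matrix therefore encodes $A/n$.

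**One Newton–Schulz step.** Suppose a word with value $V$ encodes $X$. Let $C$ be the plane rotation by $\pi/3$. Then $V'=(C\otimes I)(I_2\otimes V)$ is the value of a word encoding $Y=X/2$.

Let $\Pi$ project onto the coordinates of this block, and put $\Gamma=I-2\Pi$. Expanding the two factors $\Gamma$ shows that the top-left block of $-V'\Gamma V'^\top\Gamma V'$ is
$$3Y-4YY^\top Y=\tfrac32X-\tfrac12XX^\top X=p_1(XX^\top)X.$$
The width doubles, and a length $m$ becomes $3m+5$.

**Comparing an entry with $\theta$.** Let $q$ be the least integer with $(3/2)^q\ge n^6$. The nonzero singular values of $A/n$ are at least $n^{-2}$. By (2), $q$ steps encode a matrix within $e^{-n^4}$ of $\operatorname{Polar}(A)$.

Permute its $(i,j)$ entry $y$ to the top-left position. Adjoin a $2\times2$ rotation with diagonal entries $-\theta$, and let $e'$ be one of the new coordinates. In an orthonormal basis starting with $(e_1+e')/\sqrt2$, the word encodes the scalar $(y-\theta)/2$. This scalar has sign $b$ and absolute value at least $n^{-3}/4$. Another $q$ steps give a word whose value $V$ satisfies
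$$|V_{11}-b|\le\rho:=e^{-n^3/4}.$$

**Making the product scalar.** Enlarge $V$ by $I_2$, and let $e_0$ be a new coordinate. The width $w$ is even. For $v=Ve_1$ we have $\|v-be_1\|^2=2-2bV_{11}\le2\rho$.

Let $S=I-(e_0-e_1)(e_0-e_1)^\top$. Then $VSV^\top=I-(e_0-v)(e_0-v)^\top$. Replacing $v$ by $be_1$ changes this matrix by at most $4\sqrt\rho$. Hence $SVSV^\top$ is within $4\sqrt\rho$ of the matrix that acts as $b$ on $\operatorname{span}(e_0,e_1)$ and as the identity on its complement.

Concatenate $w/2$ permuted copies, one for each plane in a partition of the coordinates into pairs. The value is within $2w\sqrt\rho$ of $bI$. Since $q=O(\log n)$, the width and length are $n^{O(1)}$, and they do not depend on $(i,j,\theta)$. In particular $2w\sqrt\rho\le2^{-n}$ for large $n$. Append an identity if needed to make the length odd. ∎

## Appendix C: Spectral lemmas

**Proof of Lemma 2.** Give polynomials of degree at most $d-1$ the supremum norm on $[-1,1]$. Define
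$$(\Delta Q)(\lambda)=\frac{Q(\lambda)-Q(0)}{\lambda}.$$
This operator lowers the degree, so it is nilpotent. The Markov brothers' inequality $\|Q'\|\le(d-1)^2\|Q\|$ gives $\|\Delta\|\le d^2$.

Start from the Chebyshev polynomial $Q_0=T_{d-1}$ and set $Q_{j+1}=(I-s_j\Delta)^{-1}Q_j$. All these polynomials have the same leading coefficient. Multiplying $Q_j=Q_{j+1}-s_j\Delta Q_{j+1}$ by $\lambda$ gives
$$\lambda Q_j-(\lambda-s_j)Q_{j+1}=s_jQ_{j+1}(0).\tag{3}$$

Because the signs alternate,
$$Q_j=(I-s\Delta)^{-(j\bmod2)}\,(I-s^2\Delta^2)^{-\lfloor j/2\rfloor}\,Q_0.$$
Put $u=sd^2=1/(4\sqrt\ell)$. Expanding in powers of $\Delta$ yields, for $j\le\ell$,
$$\|Q_j-Q_0\|\le(1-u)^{-1}(1-u^2)^{-\ell/2}-1\le\tfrac43\cdot\tfrac{32}{31}-1<\tfrac12.$$
So $Q_j$ alternates in sign at the $d$ extremal points of $T_{d-1}$, and has $d-1$ distinct roots in $(-1,1)$.

Since $d-1$ is even, $|Q_0(0)|=1$. Thus $|Q_0(\lambda)|\ge1/2$ for $|\lambda|\le1/(2d^2)$, and no $Q_j$ vanishes there. In particular, the constant in (3) is nonzero. Dividing by the common leading coefficient completes the proof. ∎

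**Proof of Lemma 3.** Let $F=P_+'/d=P_-'/d$. Its roots $\mu_1,\dots,\mu_{d-1}$ strictly interlace the roots of each of $P_\pm$. Hence all residues of $P_\pm/F$ are negative, and
$$\frac{P_\pm(\lambda)}{F(\lambda)}=\lambda-\alpha-\sum_i\frac{(v_i^\pm)^2}{\lambda-\mu_i}$$
for real vectors $v^\pm$. The constant $\alpha$ is the same for both signs, because $(P_+-P_-)/F$ vanishes at infinity. With $\Lambda=\operatorname{diag}(\mu_i)$, the Schur complement formula shows that
$$\begin{pmatrix}\Lambda&v^\pm\\ (v^\pm)^\top&\alpha\end{pmatrix}\tag{4}$$
has characteristic polynomial $P_\pm$.

Write $v^\pm=x\pm y$. Subtracting the two expansions gives
$$\sum_i\frac{4x_iy_i}{\lambda-\mu_i}=\frac{P_--P_+}{F(\lambda)}.$$
The right side has a pole at every $\mu_i$, so every $y_i$ is nonzero. It is also $O(\lambda^{-(d-1)})$ at infinity, so $x^\top\Lambda^ty=0$ for $0\le t\le d-3$.

The vectors $y,\Lambda y,\dots,\Lambda^{d-2}y$ form a basis, by the Vandermonde determinant. Orthonormalize them in this order. In the resulting basis, $\Lambda$ is tridiagonal, $y$ is a multiple of the first vector, and $x$ is a multiple of the last. The matrices (4) then have the required form. ∎

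## Appendix D: Proof of Lemma 4

Fix an entry and a threshold satisfying the gap condition of Lemma 1. Let $U_1,\dots,U_d$ and $b$ be as in that lemma.

**Planting the product.** For $0\le j<\ell$, apply Lemma 3 to $P_+=\lambda Q_j$ and $P_-=(\lambda-s_j)Q_{j+1}$. Lemma 2 and $s<1/(2d^2)$ verify its hypotheses. Call the resulting matrices $J^\pm$. They do not depend on $A$, and they have norm at most one.

Let $\alpha_i$ be the diagonal entries of $J^+$, and $\gamma_i$ its $(i,i+1)$ entries, with indices modulo $d$. Form the symmetric block matrix $\mathbf J$ with diagonal blocks $\alpha_iI_w$ and $(i,i+1)$ blocks $\gamma_iU_i$.

Conjugate $\mathbf J$ by $\operatorname{diag}(V_1,\dots,V_d)$, where $V_i=U_1\cdots U_{i-1}$. For $i<d$, the $(i,i+1)$ block becomes $\gamma_iV_iU_iV_{i+1}^\top=\gamma_iI$. The $(d,1)$ block becomes $\gamma_dU_1\cdots U_d$. So the conjugate is within $2^{-n}$ of $J^b\otimes I_w$.

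Consequently the $r\times r$ matrix
$$B_j=\mathbf J\oplus sI_{wj}\oplus0$$
is within $2^{-n}$, in operator norm, of a matrix $B_j^\circ$ with the singular values of $\Sigma_{j'}$. Here $j'=j$ if $b=1$, and $j'=j+1$ if $b=-1$.

**Randomizing.** Each entry of $B_j$ depends on at most one entry of $A$, so it can be produced to $O(\log r)$ bits in one round. Draw $G,H,Z$ as in the definition of $\mathcal D_j$. Store $[Z]$ and sufficiently accurate roundings of $G$ and $H$ as random tables.

Since $r=n^{O(1)}$, we have $2^{-n}\le r^{-19}$. In $O(1)$ rounds we can therefore compute a matrix $Y$ on the rounding grid that is entrywise within $r^{-18}$ of $GB_j^\circ H$. It is independent of $Z$. Put
$$M_j=Y+[Z]=[Y+Z].$$

Given $G$ and $H$, the matrices $Y+Z$ and $GB_j^\circ H+Z$ are uniform on two translates of a cube of side $r^{-10}$. Their total variation distance is at most $r^2\cdot r^{-18}/r^{-10}=r^{-6}$. By Haar invariance, $GB_j^\circ H$ has the law of $G\Sigma_{j'}H$. Hence the law of $M_j$ is within $r^{-6}$ of $\mathcal D_{j'}$.

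**Telescoping.** Let $\mathcal T\in\{0,1\}$ be the output of the test. Take input-independent samples $M_j'\sim\mathcal D_j$, and form
$$\Xi=\sum_{j=0}^{\ell-1}\big(\mathcal T(M_j)-\mathcal T(M_j')\big).$$
Up to an error of $r^{-5}$, its mean is $0$ if $b=1$, and is $\pi_\ell-\pi_0\ge1/r$ if $b=-1$.

Average $r^7$ independent copies in parallel, and answer $b=-1$ if the average exceeds $1/(2r)$. Since $|\Xi|\le r$, Hoeffding's inequality bounds the error probability by $2e^{-r^3/32}$.

**Recovering the polar factor.** Run this procedure in parallel for all entries and all $\theta\in n^{-3}\mathbb Z\cap[-1,1]$. By a union bound, with probability at least $1-2^{-r^2}$, every comparison satisfying the gap condition is answered correctly.

If $N_{ij}$ thresholds receive the answer $b=1$, then $-1+n^{-3}N_{ij}$ is within $2n^{-3}$ of $\operatorname{Polar}(A)_{ij}$. After rounding, the entrywise error is at most $3n^{-3}$. The operator-norm error is thus at most $3n^{-2}\le1/n$. No query depends on the result of another. ∎

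## Appendix E: Proofs of Theorems 1 and 2

The definition of $\Sigma_j$ and (1) give the following bounds. Every sample of $\mathcal D_0$ has $\|M\|_*\le w(d-1)+1\le k$. The matrix $\Sigma_\ell$ has no zero on its diagonal, and $w\ell s^2=w/(16d^4)$. So every sample of $\mathcal D_\ell$ has
$$\nu/2\le\|M\|_*\le2\nu,\qquad\|M\|_F^2\le k,\qquad\sigma_{\min}(M)\ge s/2.\tag{5}$$

**Proof of Theorem 1.** Fix a power of two $p\ge2/c$. Given $M$, compute $O=\Phi(M)$ and accept if
$$\langle M,O\rangle>k\|O\|_{S_p}.$$
This takes $O(1)$ rounds: check the sign of $\langle M,O\rangle$, and compare its $p$th power with $k^p\operatorname{tr}\big((OO^\top)^{p/2}\big)$.

On $\mathcal D_0$ the test never accepts, because $\langle M,O\rangle\le k\|O\|_{\rm op}\le k\|O\|_{S_p}$.

On $\mathcal D_\ell$, suppose $\chi(M,O)\le r^{1/2-c}$. Using (1), (5) and $\|O\|_{S_p}\le r^{c/2}\|O\|_{\rm op}$,
$$\langle M,O\rangle\ge\frac{\sqrt r}{2k^2}\,r^{c-1/2}\,\|O\|_{\rm op}\ge\frac{r^{c/2}}{2k^2}\|O\|_{S_p}>k\|O\|_{S_p}.$$
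Thus $\pi_0=0$ and $\pi_\ell\ge1/r$, and Lemma 4 applies. ∎

**Proof of Theorem 2.** Write $t=\langle M,W\rangle/\nu$, so that
$$\nabla f_M(W)=(t-1)M/\nu+MM^\top W/k.$$
By (5), the smoothness constant is at most $\|M\|_*^2/\nu^2+\|M\|_F^2/k\le5$. Also $f_M\ge0$ and $f_M(0)=1/2$.

The test runs the routine and accepts if some listed $W$ satisfies
$$t\ge1/4,\qquad\|MM^\top W\|_F\le2k,\qquad\|W\|_F\le r^2.\tag{6}$$
These checks take $O(1)$ rounds.

*On $\mathcal D_\ell$, stationarity implies (6).* Suppose $\|\nabla f_M(W)\|_*\le1/4$. Pairing the gradient with $M^{-\top}$, whose operator norm is at most $2/s$, gives
$$\Big|\frac{(t-1)r}{\nu}+\frac{t\nu}{k}\Big|\le\frac1{2s}.$$
Multiply by $\nu/r\le s$. This yields $|(1+\omega)t-1|\le1/2$, where $\omega=\nu^2/(kr)\le w\ell s^2/k\le1$. Hence $1/4\le t\le3/2$.

The gradient formula now gives $\|MM^\top W\|_*\le k(\tfrac14+\tfrac34\cdot2)\le2k$. Finally, $\|W\|_F\le8k/s^2\le8k^5r\le r^2$.

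*On $\mathcal D_0$, (6) is impossible.* Write $M=B+E$, with $B=G\Sigma_0H$ and $\|E\|_F\le r^{-9}$. By Lemma 2, $\|B\|_{\rm op}\le1$, and the pseudoinverse satisfies $\|B^+\|_F\le2d^2\sqrt k\le k^3$.

The last two conditions in (6) give $\|BB^\top W\|_F\le2k+1$ and $|\langle E,W\rangle|\le1$. Since $B^\top=B^+BB^\top$,
$$\langle M,W\rangle\le\operatorname{tr}(B^+BB^\top W)+1\le k^3(2k+1)+1<\nu/4,$$
where the last step uses $\nu\ge k^{18}$ from (1). This contradicts $t\ge1/4$.

Again $\pi_0=0$ and $\pi_\ell\ge1/r$, and Lemma 4 applies. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** All changes of size below are polynomial, so they preserve both bounds on the number of rounds.

*Tasks 1, 2 and 4 each give task 5.* For tasks 1 and 4, use Theorems 1 and 2. For task 2, the estimate is at most $kr^{1/2-c}$ on $\mathcal D_0$ and at least $\sqrt r/(2k^2)$ on $\mathcal D_\ell$. By (1), the second number is larger, so Lemma 4 applies.

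There are only $2^{O(n^2\log n)}<2^{r^2}$ inputs to $\mathrm{POLAR}(n)$. Some choice of all random tables is therefore correct on every input, and we fix it.

*Task 5 gives task 3.* For $M=0$, output zero. Otherwise scale $M$ by a power of two so that $\|M\|_F\in[1/4,1/2]$. Choose a power of two $\mu\in[1/(64r),1/(32r)]$. The matrix $(M\ \ \mu I)$, padded with zeros, is a valid input to $\mathrm{POLAR}(64r)$.

The first block of its polar factor is the contraction $O^\circ=(MM^\top+\mu^2I)^{-1/2}M$, and
$$\langle M,O^\circ\rangle=\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\mu^2}}\ge\|M\|_*-r\mu\ge\tfrac78\|M\|_*.$$
The computed block has error at most $1/64$. Three quarters of it solves task 3.

*Task 3 gives tasks 1, 2 and 4.* Its output has $\chi\le2$, and $2\langle M,O\rangle$ estimates $\|M\|_*$ within a factor two. For task 4, run Muon with this orthogonalizer, no momentum and step size $1/64$. Use gradients accurate to $1/100$ in nuclear norm. Whenever $\|\nabla f\|_*>1/4$, we have $\langle\nabla f,O\rangle\ge0.11$, so $f$ decreases by at least
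$$\tfrac1{64}\big(0.11-\tfrac5{128}\big)>10^{-3}.$$
Since $D\le1/2$, at most $500$ iterations are needed. ∎

**Proof of Corollary 1.** The Laplacian of a graph on $v$ vertices has its nonzero eigenvalues in $[v^{-2},v]$. Divide it by $2^{\lceil\log_2v\rceil}$ and pad it with zeros. This gives a valid input to $\mathrm{POLAR}(2v^3)$.

The polar factor is the projector onto the range of the Laplacian. An off-diagonal entry equals $-1/|C|$ if both vertices lie in the same component $C$, and equals zero otherwise. So task 5 decides $s$–$t$ connectivity with $O(1)$ extra rounds.

By Theorem 3, an $o(\log r)$-round procedure for any of the tasks contradicts Assumption 1. Boolean formula evaluation is a special case of connectivity, obtained by joining subgraphs in series and in parallel. An $O(1)$-round procedure would therefore give $\mathsf{TC}^0=\mathsf{NC}^1$. Finally, an optimizer with a rank-free iteration bound solves task 4 in a constant number of iterations. ∎
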